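# Sharp Speed Limits for Scalar Predictive Feedback on Near-Linear Solenoidal Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stalling is known to accelerate Predictive Feedback Control of chaos. We determine how fast any predictive scheme with constant scalar coefficients can be if it must serve a fraction $\nu$ of the orbits of period $p$. Our systems are contracting extensions of expanding torus maps with $u$ unstable directions. The torus map ranges over an open and dense subset of a neighborhood of a diagonal linear map with well separated rates. Speed is measured by the linearization at the orbit. For $\nu\in(0,1)$ fixed or tending to zero subexponentially, we obtain sharp asymptotics for the number of predictions required. This number has order $p^u$ for $\nu\asymp p^{-u/2}$ and equals $\exp((r(\nu)+o(1))\sqrt p)$ for fixed $\nu$, with an explicit function $r$. A cascaded form of stalling attains these limits, whereas ordinary stalling needs time exponential in $p$ as soon as $u\ge2$.

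> A chaos controller should converge quickly and work for many periodic orbits. The two aims compete, since a fast controller has to match the multipliers of its target, and these vary from orbit to orbit.
>
> We quantify this competition for scalar predictive feedback on a class of solenoidal attractors. Contracting one direction excites all the more unstable ones. The costs of the directions therefore multiply, and the number of positive Lyapunov exponents appears as an exponent in the control time.

## I. Introduction

Chaos control turns unstable periodic orbits of an attractor into stable ones [3]. Predictive Feedback Control (PFC) does so by mixing the present state with a prediction one period ahead [4, 5]. Its convergence becomes slow at long periods. Bick, Kolodziejski, and Timme [1, 2] showed that inserting uncontrolled steps can remove this slowdown. They assess the resulting Stalled Predictive Feedback Control (SPFC) by its linearized speed and by the fraction of orbits it can stabilize. With parameters tuned to each orbit, they find numerically a period-independent speed for planar maps and, at even periods, for some three-dimensional maps. They leave higher dimensions to further work.

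How much room for improvement remains? For a single orbit with known multipliers there is no speed limit, since suitable coefficients make the orbit superstable [6]. We therefore ask how many predictions one scheme needs to bring the spectral radius down to $1/2$ at a fraction $\nu$ of all orbits of period $p$.

We answer this for all schemes with constant scalar coefficients, on the nondegenerate near-linear solenoidal attractors of Section II. Let $\chi_1<\dots<\chi_u$ be the positive Lyapunov exponents of a typical long periodic orbit. Put $\chi_0=0$ and $G=\prod_j(\chi_j-\chi_{j-1})$. Theorem V.2 includes the following regimes.

| Fraction $\nu$ of orbits | Least number of predictions |
|---|---|
| $\ln p\ll\ln(1/\nu)\ll p$ | $(1+o(1))\,G\,\big(up/\ln(1/\nu)\big)^u$ |
| $\nu\asymp p^{-u/2}$ | of order $p^u$ |
| fixed $\nu\in(0,1)$ | $\exp\big((r(\nu)+o(1))\sqrt p\big)$ |

For $u\ge2$, SPFC needs $\exp((\chi_u-\chi_1+o(1))p)$ predictions in every row. For $u=1$, it is asymptotically optimal in the first row and doubles the exponent in the last. We also show that for $u\ge2$, the largest fraction of orbits at which a scheme of subexponential length reaches a given period-independent speed is $\exp(-\Theta(p^{1-1/u}))$.

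The main difficulty in the lower bounds is that a long scheme might exploit fine clustering of the multipliers. We exclude this by a local limit theorem for all unstable multipliers jointly, at exponentially small scales.

Section II introduces the schemes and the attractors. Section III relates the length of a scheme to the multipliers it can handle, and Section IV determines how the multipliers are distributed. Section V combines the two and compares the results with earlier work.

## II. Preliminaries

### A. Predictive feedback schemes

Let $f:\mathbb R^N\to\mathbb R^N$ be a $C^1$ map with $p$th iterate $f_p$. PFC iterates $g_{\mu,p}=\mathrm{id}+\mu(f_p-\mathrm{id})$, and SPFC iterates $f_p^{\circ n}\circ g_{\mu,p}^{\circ m}$.

**Definition II.1.** A *scheme of length $T$* is a map $h:y_0\mapsto y_T$ given by
$$y_k=\sum_{i<k}\big(a_{ki}\,y_i+a'_{ki}\,f_p(y_i)\big),\qquad \sum_{i<k}(a_{ki}+a'_{ki})=1 .$$
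The real constants $a_{ki},a'_{ki}$ may depend on $f$ and $p$ in any way.

A scheme uses $T$ evaluations of $f_p$ and fixes every fixed point $x^*$ of $f_p$. By induction,
$$dh|_{x^*}=R(df_p|_{x^*}-\mathrm{id}),\qquad \deg R\le T,\quad R(0)=1,$$
where the real polynomial $R$ does not depend on $x^*$. A multiplier $\lambda$ of $x^*$ thus becomes $R(\lambda-1)$. For SPFC we have $R(z)=(1+z)^n(1+\mu z)^m$ and $T=m+n$.

Let $\varrho$ be the spectral radius of $dh|_{x^*}$. We say that $h$ *controls* $x^*$ if $\varrho\le1/2$. Iterates of schemes are schemes, so the least length needed for control measures convergence time. We call $\varrho^{1/T}$ the *rate* of $h$ at $x^*$. For SPFC it is the stability function of [1].

### B. Solenoidal attractors

Fix $u\ge1$ and integers $d=d_1\ge2$ and $d_{j+1}>d^2d_j$. Let $L=\operatorname{diag}(d_1,\dots,d_u)$ act on $\mathbb T^u=\mathbb R^u/\mathbb Z^u$, and let $F:\mathbb T^u\to\mathbb T^u$ be sufficiently $C^3$-close to $L$.

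We assume that $N>u$ and that $f$ maps a smoothly embedded solid torus $\mathbb T^u\times\mathbb B^{N-u}$ into its interior, with
$$f(x,y)=(F(x),Y(x,y)),\qquad \|\partial_yY\|\le b,\quad 0<b<1 .$$
Let $\mathrm{Fix}_p$ be the set of fixed points of $f_p$ in the solid torus. It projects bijectively onto the fixed points of $F^p$. All fractions refer to $\mathrm{Fix}_p$. Points of smaller minimal period are exponentially rare and do not affect the results.

Lemma IV.1 provides a conjugacy $H$ close to the identity, with $F\circ H=H\circ L$. It also shows that each point of $\mathrm{Fix}_p$ has real unstable multipliers $1<\lambda_1<\dots<\lambda_u$, and that its *Lyapunov vector* $p^{-1}(\ln\lambda_j)_j$ is uniformly close to $(\ln d_j)_j$. The other $N-u$ multipliers have modulus at most $b^p$. We write
$$z_j=\lambda_j-1,\qquad X=(\ln z_1,\dots,\ln z_u).$$

**Definition II.2.** The map $F$ is *nondegenerate* if the Lyapunov vectors of the periodic orbits on the invariant circle $H(\mathbb T\times\{0\})$ do not lie in an affine hyperplane of $\mathbb R^u$.

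This condition is open, since $u+1$ orbits witness it. It is also dense. Indeed, choose $u+1$ periodic orbits on the circle and perturb $F$ near one point of each. Keep the orbits in place, and compose the derivative with a matrix close to the identity and diagonal in the eigenbasis of the return map. This moves the $u+1$ Lyapunov vectors freely.

An example with $u=2$, for which one may take $N=3$, is
$$F(x)=\big(4x_1+\epsilon\sin2\pi x_1,\;65x_2+\epsilon\sin2\pi x_1\sin2\pi x_2\big)$$
with small $\epsilon\neq0$. Its three fixed points on $x_2=0$ have affinely independent Lyapunov vectors.

**From now on $f$ is as above and $F$ is nondegenerate.** Some such condition is necessary: for $F=L$ and large $p$, a scheme of length $u+1$ controls every orbit. The letters $c,C$ denote positive constants independent of $p$ and of the scheme.

### C. Speed limit of Stalled Predictive Feedback Control

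**Lemma II.3.** For $u\ge2$, the rate of SPFC at any point of $\mathrm{Fix}_p$ is at least $1-2z_1/z_u$, for all $\mu,m,n$.

*Proof.* We may assume that the rate is below one and that $2z_1<z_u$. Then $|1+\mu z_u|<1$, so $-2/z_u<\mu<0$. Hence $|R(z_1)|\ge(1-2z_1/z_u)^T$. ∎

The ratio $z_1/z_u$ is exponentially small in $p$. On these attractors SPFC is therefore exponentially slow even when tuned to each orbit separately.

## III. Stability of Predictive Feedback Schemes

In this section $0=\chi_0<\chi_1<\dots<\chi_u$ are any fixed numbers, and $\Delta_j=\chi_j-\chi_{j-1}$.

### A. Contraction on one set of multipliers

Define the *width* of a set $E\subset(0,\infty)$ to be $\int_E dz/z$, and put
$$\gamma(w)=\ln\coth(w/4).$$
This function is decreasing, with $\gamma(w)=\ln(4/w)+o(1)$ as $w\to0$ and $\gamma(w)\sim2e^{-w/2}$ as $w\to\infty$.

**Lemma III.1.** Let $E\subset(0,\infty)$ be a finite union of compact intervals, of total width $w>0$. Every polynomial $R$ of degree at most $n$ with $R(0)=1$ satisfies
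$$\max_E|R|\ge e^{-n\gamma(w)}.$$
If $E$ is an interval, there is such a polynomial with $n$ roots in $E$ and $\max_E|R|\le2e^{-n\gamma(w)}$.

*Proof.* Following Pommerenke [8], consider
$$\Omega(z)=\exp\Big(\frac12\int_E\frac{dx}{x-z}\Big).$$
It is holomorphic on the Riemann sphere minus $E$. It has positive real part, because the imaginary part of the integral has modulus less than $\pi$. Moreover $\Omega(\infty)=1$ and $\Omega(0)=e^{w/2}$.

Thus $A=(\Omega-1)/(\Omega+1)$ satisfies $|A|<1$, $A(\infty)=0$, and $A(0)=e^{-\gamma(w)}$. The maximum principle for $RA^n$ gives the first claim. For the second, take the Chebyshev polynomial of $E$, normalized at $0$. Its maximum modulus on $E$ is $1/\cosh(n\gamma(w))$. ∎

### B. A necessary condition for control

**Proposition III.2.** Fix $0<\varepsilon<\min_j\Delta_j/8$, let $p$ be large, and let $K\ge\ln2$. Suppose that a scheme of length $T\le e^{\varepsilon p}/2$ controls some point of $\mathrm{Fix}_p$, and that the sets
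$$E_j=\{z>0:\ |\ln z-p\chi_j|\le\varepsilon p,\ |R(z)|\le e^{-K}\}$$
have widths $v_j>0$. Then
$$T\ge\frac{K+(\Delta_1-4\varepsilon)p}{\gamma(v_1)}\prod_{j=2}^u\frac{(\Delta_j-4\varepsilon)p}{\gamma(v_j)}. \tag{1}$$

*Proof.* Write $R(z)=\prod_\zeta(1-z/\zeta)$, where $\zeta$ runs over the complex roots. Let $n_0$ count the roots with $|\zeta|\le e^{2\varepsilon p}$. For $j\ge1$, let $n_j$ count those with $\big|\ln|\zeta|-p\chi_j\big|\le2\varepsilon p$.

A stable multiplier of the controlled point gives a number $z_0$ with $|z_0|\le2$ and $|R(z_0)|\le1/2$. If $n_0=0$, then $|R(z_0)|\ge1-2Te^{-2\varepsilon p}>1/2$. So $n_0\ge1$.

Suppose that $n_{j-1}\ge1$, and let $z\in E_j$. The factors of $|R(z)|$ obey the following bounds.

- The roots with $|\zeta|>e^{(\chi_j+2\varepsilon)p}$ together contribute at least $(1-e^{-\varepsilon p})^T\ge1/2$.
- Each root with $|\zeta|<e^{(\chi_j-2\varepsilon)p}$ contributes at least $1$.
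- Among the latter, each root counted by $n_{j-1}$ contributes at least $e^{(\Delta_j-3\varepsilon)p}-1\ge2e^{(\Delta_j-4\varepsilon)p}$.

The product of the remaining $n_j$ factors therefore has modulus at most $\exp(-K-n_{j-1}(\Delta_j-4\varepsilon)p)$ on $E_j$. Lemma III.1 gives
$$n_j\gamma(v_j)\ge K+n_{j-1}(\Delta_j-4\varepsilon)p .$$
In particular $n_j\ge1$. Induction and $T\ge n_u$ yield (1). ∎

### C. Cascaded stalling

A *cascade* is a composition of one uncontrolled step $f_p$ with PFC steps $g_{\mu,p}$ whose gains $\mu\in(-1,0)$ may differ. We arrange the gains in levels, each compensating for the expansion caused by the preceding ones.

**Proposition III.3.** Let $w_j=w_j(p)>0$ satisfy $w_j=o(p)$ and $\gamma(w_j)=o(p)$, and let $\ln2\le K\le\frac p2\ln(1/b)$. For large $p$ there is a cascade of length
$$T=(1+o(1))\,\frac{K+\Delta_1p}{\gamma(w_1)}\prod_{j=2}^u\frac{\Delta_jp}{\gamma(w_j)} \tag{2}$$
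that has $\varrho\le e^{-K}$ at every point of $\mathrm{Fix}_p$ with $|X_j-p\chi_j|\le w_j/2$ for all $j$.

*Proof.* Let $E_j=\{z:|\ln z-p\chi_j|\le w_j/2\}$ and $\sigma=2+\max_jw_j$. Put $n_0=1$ and
$$n_j=\Big\lceil\frac{K+\sum_{i<j}n_i\big((\chi_j-\chi_i)p+\sigma\big)}{\gamma(w_j)}\Big\rceil .$$
Then $n_j/n_{j-1}\to\infty$, so $T=\sum_j n_j$ satisfies (2). In particular $T=e^{o(p)}$.

Let $R_0=1+z$, and let $R_j$ be the polynomial of degree $n_j$ for $E_j$ from Lemma III.1. The product $R=R_0R_1\cdots R_u$ belongs to a cascade, with one gain $\mu=-1/\zeta$ for each positive root $\zeta$.

On $E_j$, each linear factor of $R_i$ with $i>j$ lies in $(0,1)$. Each factor with $i<j$ has modulus at most $\frac12e^{(\chi_j-\chi_i)p+\sigma}$. The choice of $n_j$ thus gives $|R|\le e^{-K}$ on $E_j$. For a stable multiplier $\lambda$,
$$|R(\lambda-1)|\le b^p\big(1+2e^{-\chi_1p+\sigma}\big)^T\le2b^p\le e^{-K}.\qquad∎$$

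## IV. Multipliers of Periodic Orbits

### A. Weak leaves

The invariant subspaces of $dF$ are in general only Hölder continuous. We use an invariant flag that is differentiable along the weakest expanding direction. Write $t=(s,\bar t)\in\mathbb R\times\mathbb R^{u-1}$, and call the lines $\bar t=\text{const}$ *leaves*. Let $S_k\Phi=\sum_{i<k}\Phi\circ L^i$.

**Lemma IV.1.** There are a conjugacy $H$ and a Hölder function $\Phi:\mathbb T^u\to\mathbb R^u$, uniformly close to $(\ln d_j)_j$, with the following properties.

(a) If $L^pt=t$ in $\mathbb T^u$, the multipliers of $F^p$ at $H(t)$ are $\exp S_p\Phi_j(t)$.

(b) The first component $\tau=H_1(s,\bar t)$ is an increasing coordinate on each leaf, with $\tau(s+1)=\tau(s)+1$. Let $\partial=d/d\tau$, and let $J$ be the derivative of $L$ along leaves in this coordinate. Then $3/2\le J\le d+1$. Both $J$ and $\partial\Phi$ are continuous on $\mathbb T^u$ and uniformly Lipschitz in $\tau$ along leaves.

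(c) Let $|I|$ denote the $\tau$-length of a leaf interval. For $a>0$ there is $c(a)>0$ such that $\int_{I'}ds\ge c(a)\int_Ids$ whenever $I'\subset I$, $|I|\le1$, and $|I'|\ge a|I|$.

*Proof.* We use the classical conjugacy and graph transform arguments [9, 10]. Lift $F$ to $\mathbb R^u$ so that $F-L$ is periodic and small. Let $\mathcal V$ be the set of lower triangular matrices with unit diagonal and entries in $[-1,1]$. For $(x,V)\in\mathbb R^u\times\mathcal V$, put $x^-=F^{-1}(x)$ and use Gaussian elimination to write
$$(dF|_{x^-})^{-1}V=V^-U^{-1},$$
with $V^-$ unit lower triangular and $U$ upper triangular. Define $B(x,V)=(x^-,V^-)$.

For $F=L$ we have $U=L$ and $V^-=L^{-1}VL$. Then $B$ multiplies $x_1$ by $1/d$. It multiplies each remaining coordinate by a factor $1/d_i$ or $d_j/d_i$ with $i>j$, and these factors are less than $d^{-2}$. For $F$ near $L$, the maps $B$ and $U$ differ from these by $C^2$-small terms.

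In particular, $B$ is a contraction of $\mathbb R^u\times\mathcal V$. The limit
$$\widehat H(t)=(H(t),V(t))=\lim_kB^k(L^kt,\mathrm{id})$$
is reached uniformly at a geometric rate. It is Hölder, since the Lipschitz constants of the approximants grow at most exponentially. It satisfies $B\widehat H(Lt)=\widehat H(t)$, and both $H-\mathrm{id}$ and $V$ are periodic.

If $H(t)=H(t')$, then $L^k(t-t')$ stays bounded, so $t=t'$. Thus $H$ is a conjugacy. The matrix $V(Lt)^{-1}\,dF|_{H(t)}\,V(t)$ equals $U(\widehat H(Lt))$ and is upper triangular. Let $\Phi(t)$ consist of the logarithms of its diagonal entries. This proves (a).

Next consider graphs of functions $\Gamma$ over the $x_1$-axis in $\mathbb R^u\times\mathcal V$, with $|\Gamma'|,|\Gamma''|\le1$. For $F=L$, the map $B$ sends such a graph to one with strictly smaller bounds, because the transverse factors are less than $d^{-2}$. Hence $B$ preserves this class for $F$ near $L$.

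In the limit, the image of each leaf under $\widehat H$ is a graph $\Gamma_{\bar t}$ whose derivative is bounded by $1$ and $1$-Lipschitz. It depends continuously on $\bar t$ in the uniform norm. By the Lipschitz bound on the derivative, it does so in the $C^1$ norm as well. In the coordinate $\tau$, the map $L^{-1}$ is the first component of $B(\tau,\Gamma_{\bar t}(\tau))$, and $\Phi\circ L^{-1}$ is $\ln\operatorname{diag}U(\tau,\Gamma_{\bar t}(\tau))$. This gives (b).

For (c), choose $k$ with $1\le|L^kI|\le d+1$. By (b), $L^k$ has bounded distortion on $I$, so $|L^kI'|\ge ca$. Uniform continuity of $H$ bounds the $s$-length of $L^kI'$ from below, while that of $L^kI$ is at most $d+1$. Finally, $L^k$ preserves ratios of $s$-lengths. ∎

### B. Cancellation between branches

Let $Q=[0,1]^u$, and let $\psi_a(t)=L^{-1}(t+a)$ for integer vectors $a$ with $0\le a_j<d_j$. For a word $\alpha=a_1\cdots a_k$ of such vectors, put
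$$\psi_\alpha=\psi_{a_1}\circ\dots\circ\psi_{a_k},\qquad\Theta_\alpha=S_k\Phi\circ\psi_\alpha .$$
The functions $\Theta_\alpha$ have uniformly bounded Hölder seminorms. With $t_i=L^{k-i}\psi_\alpha(t)$,
$$\partial\Theta_\alpha(t)=\sum_{i=1}^k\frac{\partial\Phi(t_i)}{J(t_1)\cdots J(t_i)} . \tag{3}$$
Hence the $\partial\Theta_\alpha$ are bounded by a constant $C_1$ and are uniformly Lipschitz along leaves.

**Lemma IV.2.** There are $\kappa,\ell_0,k_0>0$ such that the following holds for all $k\ge k_0$, all $\xi\in\mathbb R^u$, and all leaf intervals $I\subset Q$ with $|I|\le\ell_0$. Some words $\alpha,\alpha'$ of length $k$ satisfy
$$\xi\cdot\partial(\Theta_\alpha-\Theta_{\alpha'})\ge\kappa|\xi|\quad\text{on }I .$$

*Proof.* For a unit vector $\omega$, take the scalar product of $\omega$ with the infinite version of the series (3). Let $\operatorname{osc}(\omega,t)$ be its oscillation over all backward orbits of $t\in\mathbb T^u$. The series converges uniformly, so $\operatorname{osc}$ is continuous. By compactness and the Lipschitz bound, it suffices to show that $\operatorname{osc}$ never vanishes.

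If $Lt'=t$, then $\operatorname{osc}(\omega,t')\le J(t')\operatorname{osc}(\omega,t)$. Iterated preimages of any point are dense. One zero therefore forces $\operatorname{osc}(\omega,\cdot)\equiv0$. The common value $\beta(t)$ of the series is then continuous and satisfies
$$J\,(\beta\circ L)=\omega\cdot\partial\Phi+\beta .$$
Integrating in $\tau$ around the circle $\bar t=0$ gives $(d-1)\oint\beta=0$. So $\beta=\partial\Psi$ for a function $\Psi$ on this circle, and there
$$\omega\cdot\Phi=\Psi\circ L-\Psi+\text{const}.$$
All Lyapunov vectors on the circle then lie in one affine hyperplane, contrary to nondegeneracy. ∎

Regard $X$ as a random vector by choosing a point of $\mathrm{Fix}_p$ uniformly. The next proof adapts Dolgopyat's method [11] so that only derivatives along leaves are used.

**Proposition IV.3.** For all $p$ and $\xi\in\mathbb R^u$,
$$|\mathbb E\,e^{i\xi\cdot X}|\le C(1+|\xi|)^C\exp\big(-cp\min(1,|\xi|^2)\big).$$

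*Proof.* Fix $k\ge k_0$ with $\epsilon_1:=5C_1(2/3)^k\le\min(C_1,\kappa/8)$. Let $M$ be the number of words of length $k$.

*Step 1: an invariant class.* Call a pair $(\varphi,q)$ of continuous functions on $Q$ *admissible* if both are $C^1$ along leaves, $q>0$, and
$$|\varphi|^2\le q,\qquad|\partial\varphi|\le5C_1|\xi|\sqrt q,\qquad|\partial q|\le5C_1|\xi|\,q .$$
Put $\varphi_\alpha=e^{i\xi\cdot\Theta_\alpha}\,\varphi\circ\psi_\alpha$ and $q_\alpha=q\circ\psi_\alpha$. Let $\tilde\varphi$ and $\tilde q$ be their averages over words of length $k$. By the Cauchy–Schwarz inequality,
$$|\tilde\varphi|^2\le\tilde q,\qquad|\partial\tilde\varphi|\le2C_1|\xi|\sqrt{\tilde q},\qquad|\partial\tilde q|\le C_1|\xi|\,\tilde q .$$
Set $q_+=(\tilde q+|\tilde\varphi|^2)/2$. Since $\tilde q\le2q_+$, these bounds show that $(\tilde\varphi,q_+)$ is admissible.

Write $q_+=(1-D/2)\tilde q$, where $D=1-|\tilde\varphi|^2/\tilde q$. Then $|\partial D|\le5C_1|\xi|$, and
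$$\tilde qD=\frac1M\sum_\alpha\big(q_\alpha-|\varphi_\alpha|^2\big)+\frac1M\sum_\alpha|\varphi_\alpha-\tilde\varphi|^2. \tag{4}$$

*Step 2: a gain on every short interval.* Cut each leaf of $Q$ into intervals of length $\ell=1/\lceil\max(\ell_0^{-1},|\xi|)\rceil$, so that $c\min(1,|\xi|)\le\ell|\xi|\le1$. We claim that each such interval $I$ has a subinterval of length at least $c\ell$ on which $D\ge c(\ell|\xi|)^2$.

If $D\ge1/(100M)$ somewhere on $I$, the claim follows from the bound on $\partial D$. Otherwise, (4) gives for every $\alpha$, throughout $I$,
$$|\varphi_\alpha-\tilde\varphi|\le\sqrt{MD\tilde q}\le0.1\sqrt{\tilde q},\qquad|\varphi_\alpha|\ge0.8\sqrt{\tilde q},\qquad q_\alpha\le4|\varphi_\alpha|^2 .$$
Take $\alpha,\alpha'$ from Lemma IV.2. The principal argument $\vartheta=\arg(\varphi_\alpha/\varphi_{\alpha'})$ satisfies $|\vartheta|\le4\sqrt{MD}$. The logarithmic derivatives of $\varphi\circ\psi_\alpha$ and $\varphi\circ\psi_{\alpha'}$ have modulus at most $2\epsilon_1|\xi|$, so
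$$\partial\vartheta\ge(\kappa-4\epsilon_1)|\xi|\ge\kappa|\xi|/2 .$$
Hence $|\vartheta|\ge\kappa\ell|\xi|/8$ on the first or last quarter of $I$, which proves the claim.

On $I$, the function $\tilde q$ varies by a factor of at most $e^{C_1}$. Lemma IV.1(c) thus gives $\int_I\tilde qD\,ds\ge c(\ell|\xi|)^2\int_I\tilde q\,ds$. Sum over $I$, integrate over $\bar t$, and use $\int_Q\tilde q=\int_Qq$. The result is
$$\int_Qq_+\le\big(1-c\min(1,|\xi|^2)\big)\int_Qq. \tag{5}$$

*Step 3: a uniform bound.* For any word $\omega$, let $A_{\omega,n}$ be the average of $e^{i\xi\cdot\Theta_{\omega\alpha}}$ over words $\alpha$ of length $n$. The pair $(A_{\omega,n},1)$ is admissible, and the operation of Step 1 sends $A_{\omega,n}$ to $A_{\omega,n+k}$. Iterating (5) gives
$$\|A_{\omega,n}\|_{L^2}\le C\exp\big(-cn\min(1,|\xi|^2)\big).$$
The Hölder seminorm of $A_{\omega,n}$ is at most $C|\xi|$. If its modulus is $v\le1$ at some point, it is at least $v/2$ on a set of volume at least $(cv/(1+|\xi|))^C$. With new constants, therefore,
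$$\sup_Q|A_{\omega,n}|\le C(1+|\xi|)^C\exp\big(-cn\min(1,|\xi|^2)\big). \tag{6}$$

*Step 4: periodic points.* For a word $\alpha$ of length $p$, let $t_\alpha$ be the fixed point of $\psi_\alpha$. Its $j$th coordinate runs through the multiples of $1/(d_j^p-1)$ in $[0,1]$. A uniform word thus gives a uniform fixed point of $L^p$, up to an error $O(2^{-p})$ in total variation. At this point $X=\Theta_\alpha(t_\alpha)+O(e^{-cp})$.

If $\omega$ consists of the first $\lfloor p/2\rfloor$ letters of $\alpha$, then $|t_\alpha-\psi_\omega(0)|\le C2^{-p/2}$. Hence $\mathbb E\,e^{i\xi\cdot X}$ differs by $O((1+|\xi|)e^{-cp})$ from the average over $\omega$ of $A_{\omega,\lceil p/2\rceil}(\psi_\omega(0))$. Now apply (6). ∎

### C. A local limit theorem

From now on $\chi=\int_{\mathbb T^u}\Phi\,dt$. Its components are the Lyapunov exponents of the measure of maximal entropy of $F$.

**Proposition IV.4.** The vector $(X-p\chi)/\sqrt p$ converges in law to a centered Gaussian vector $Z$ with positive definite covariance $\Sigma$. For each $\varepsilon>0$, the probability that $|X-p\chi|>\varepsilon p$ is exponentially small in $p$.

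Moreover, let $W$ be independent of $X$, with a smooth density supported in $[-1,1]^u$. There is $c_0>0$ such that, with $\delta=e^{-c_0p}$, the density of $(X+\delta W-p\chi)/\sqrt p$ converges uniformly to that of $Z$.

*Proof.* In the notation of Step 4, $X=\Theta_\alpha(t)+O(1)$ for every $t\in Q$. For uniform $\alpha$ and $t$, the point $\psi_\alpha(t)$ is uniform. So $X$ obeys the same central limit theorem as $S_p\Phi$ under Lebesgue measure. Centered Birkhoff sums of a Hölder function on a Bernoulli shift, divided by $\sqrt p$, converge to a possibly degenerate Gaussian [12, Ch. 4]. Applying this to all linear combinations of the $\Phi_j$ gives $Z$. Proposition IV.3 implies $e^{-\eta\cdot\Sigma\eta/2}\le Ce^{-c|\eta|^2}$ for all $\eta$, so $\Sigma$ is positive definite.

Changing one letter of $\alpha$ changes $\Theta_\alpha(0)$ by $O(1)$. The bounded differences inequality [13] then bounds the probability of a deviation $\varepsilon p$ from its mean $p\chi+O(1)$ by $Ce^{-c\varepsilon^2p}$.

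Finally, the characteristic function of $(X+\delta W-p\chi)/\sqrt p$ converges pointwise to that of $Z$. By Proposition IV.3 it is bounded by $Ce^{-c|\eta|^2}$ on $|\eta|\le\sqrt p$. The integral of its modulus over $|\eta|>\sqrt p$ is at most
$$Cp^{u/2}e^{-cp}\int(1+|\xi|)^C\,|\mathbb E\,e^{i\delta\xi\cdot W}|\,d\xi\le C'p^{u/2}e^{-cp}\delta^{-C-u}.$$
This tends to zero if $c_0$ is small. The characteristic functions thus converge in $L^1$, and Fourier inversion completes the proof. ∎

Define
$$\Pi_p(w)=\mathbb P\big(|Z_j|\le w_j/(2\sqrt p)\text{ for all }j\big).$$

**Corollary IV.5.** Uniformly over Borel sets $A_j\subset\mathbb R$ whose $\delta$-neighborhoods have finite measures $w_j$,
$$\mathbb P\Big(X\in\prod_jA_j\Big)\le\Pi_p(w)+o(1)\prod_j\frac{w_j}{\sqrt p}. \tag{7}$$
Uniformly in $w$, we also have
$$\mathbb P\big(|X_j-p\chi_j|\le w_j/2+\delta\text{ for all }j\big)\ge\Pi_p(w)-o(1)\prod_j\frac{w_j}{\sqrt p}. \tag{8}$$

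*Proof.* Compare $X$ with $X+\delta W$ and apply Proposition IV.4. For (7), it remains to see that centered intervals maximize the Gaussian measure of a product of sets of given measures. The Brascamp–Lieb–Luttinger inequality [14] states that the integral of a product of nonnegative functions of linear forms does not decrease when each function is replaced by its symmetric decreasing rearrangement. The Gaussian density is already a product of symmetric decreasing functions of linear forms, so the claim follows. ∎

## V. Convergence Speed for Solenoidal Attractors

### A. Time versus number of controlled orbits

**Lemma V.1.** Fix $\varepsilon$ as in Proposition III.2, and put $c_1=\min(\varepsilon,c_0)/2$. Along a sequence of periods, suppose that schemes of length $T\le e^{c_1p}$ have $\varrho\le e^{-K}\le1/2$ at a fraction at least $\nu_p$ of $\mathrm{Fix}_p$, where $\ln\nu_p=o(p)$. Then the widths $v_j$ in Proposition III.2 are eventually positive, $\gamma(v_j)=o(p)$, and
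$$(1-o(1))\,\nu_p\le\Pi_p(v)+o(1)\prod_j\frac{v_j}{\sqrt p}\le\frac{1+o(1)}{\sqrt{\det\Sigma}}\prod_j\frac{v_j}{\sqrt{2\pi p}}. \tag{9}$$

*Proof.* Apart from an exponentially small fraction, the points in question have $z_j\in E_j$ for all $j$. The polynomial $R^2-e^{-2K}$ has degree at most $2T$, so $E_j$ has at most $T$ components. The $\delta$-neighborhood of $\ln E_j$ therefore has measure between $v_j$ and $v_j+2T\delta$.

By (7), the product of these $u$ measures is at least $e^{-o(p)}$. Each is $O(p)$, so each is at least $e^{-o(p)}$. Since $T\delta$ is exponentially small, they are asymptotic to the $v_j$. This gives $\gamma(v_j)=o(p)$ and the first inequality. The second holds because the Gaussian density is largest at the origin. ∎

Let $T_p(\nu)$ be the least length of a scheme that controls a fraction at least $\nu$ of $\mathrm{Fix}_p$. Recall that $G=\prod_j\Delta_j$.

**Theorem V.2.** Let $f$ be as in Section II B, with $F$ nondegenerate.

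(i) Suppose that $\nu_p\to0$ and $\ln\nu_p=o(p)$. Put $w_p=\sqrt{2\pi p}\,(\det\Sigma)^{1/(2u)}\nu_p^{1/u}$. Then
$$T_p(\nu_p)=(1+o(1))\,G\left(\frac{p}{\gamma\big((1+o(1))\,w_p\big)}\right)^{u}.$$

(ii) For fixed $\nu\in(0,1)$,
$$\lim_{p\to\infty}\frac{\ln T_p(\nu)}{\sqrt p}=r(\nu):=\min\Big\{\sum_jr_j:\ \mathbb P(|Z_j|\le r_j\text{ for all }j)\ge\nu\Big\}.$$

Cascades attain both asymptotics.

*Proof.* For the upper bounds, fix $\eta>0$ and apply Proposition III.3 with $K=\ln2$. In case (i), take all widths equal to $(1+\eta)w_p$. By (8), the cascade controls a fraction at least $(1-o(1))(1+\eta)^u\nu_p$. In case (ii), take widths $2(r_j+\eta)\sqrt p$ for a minimizer $(r_j)$. The controlled fraction eventually exceeds $\nu$, and (2) gives $\ln T=(r(\nu)+u\eta)\sqrt p+O(\ln p)$. In both cases, let $\eta\to0$.

For the lower bounds, take a shortest scheme. The upper bounds give $\ln T=O(\sqrt p)$, so Lemma V.1 and inequality (1) apply with $K=\ln2$ and any small $\varepsilon$.

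In case (i), (9) shows that the geometric mean $\bar v$ of the $v_j$ is at least $(1-o(1))w_p$. Next,
$$-\frac{d}{dx}\gamma(e^x)=\frac{y}{\sinh y},\qquad y=e^x/2 .$$
The logarithmic derivative of this function with respect to $x$ is $1-y\coth y$, which decreases. The function is therefore log-concave, and so is its tail integral $\gamma(e^x)$. Hence $\prod_j\gamma(v_j)\le\gamma(\bar v)^u$. Insert this in (1) and let $\varepsilon\to0$.

In case (ii), every factor in (1) eventually exceeds $1$, because $\gamma(v_j)=o(p)$. Also $\gamma(v)\le Ce^{-v/2}$ for $v\ge1$. It follows that
$$\ln T\ge\frac12\sum_jv_j-O(1).$$
The vectors $v/(2\sqrt p)$ are thus bounded. By (9), each of their limit points satisfies the constraint defining $r(\nu)$. ∎

### B. Period-independent speed

**Theorem V.3.** Under the assumptions of Theorem V.2, let $u\ge2$ and fix $\rho\in(0,1)$. There are $c,C>0$ such that the following hold for large $p$.

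(a) A cascade of length $O(p)$ has rate at most $\rho$ at a fraction at least $\exp(-Cp^{1-1/u})$ of $\mathrm{Fix}_p$.

(b) No scheme of length at most $e^{cp}$ has rate at most $\rho$ at a fraction exceeding $\exp(-cp^{1-1/u})$.

*Proof.* For (a), apply Proposition III.3 with $K=\frac p2\ln(1/b)$ and $\gamma(w_j)=Ap^{1-1/u}$. The length is at most $Cp/A^u$, so $e^{-K/T}\le\rho$ for a large constant $A$. The widths are asymptotic to $4\exp(-Ap^{1-1/u})$, and (8) gives the fraction.

For (b), we need only consider periods at which the fraction is at least $\exp(-p^{1-1/u})$. Repeating the scheme a bounded number of times, we may assume that $K:=T\ln(1/\rho)\ge\ln2$. Lemma V.1 applies if $c<c_1$. Cancelling $T$ in (1) gives
$$\prod_j\gamma(v_j)\ge c'p^{u-1}.$$
Hence some $v_j$ is at most $\exp(-c''p^{1-1/u})$. The other widths are $O(p)$, and (9) proves the claim. ∎

A bound on the length is necessary in (b). A scheme of exponential length can have a root at $\lambda-1$ for every multiplier of every orbit.

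### C. Comparison with ordinary stalling

Let $T_p^{\mathrm{st}}(\nu)$ be defined like $T_p(\nu)$, but with SPFC schemes only.

**Theorem V.4.** Assume either case of Theorem V.2.

(a) If $u\ge2$, then $\ln T_p^{\mathrm{st}}\sim(\chi_u-\chi_1)p$.

(b) If $u=1$, then $T_p^{\mathrm{st}}=(1+o(1))\,\chi_1p/\gamma((2+o(1))w_p)$ in case (i), and $\ln T_p^{\mathrm{st}}\sim2r(\nu)\sqrt p$ in case (ii). In particular, $T_p^{\mathrm{st}}\sim T_p$ in case (i) when $\nu_p=o(p^{-1/2})$.

*Proof.* Fix a small $\varepsilon>0$. By Proposition IV.4, all but an exponentially small fraction of $\mathrm{Fix}_p$ satisfies $|X-p\chi|\le\varepsilon p$. We consider only these points.

(a) By Lemma II.3, controlling one of them requires
$$T\ge\frac{z_u}{4z_1}\ge\tfrac14e^{(\chi_u-\chi_1-2\varepsilon)p}.$$
Conversely, take $n=1$, $\mu=-e^{-(\chi_u+\varepsilon)p}$, and $m=\lceil e^{(\chi_u-\chi_1+3\varepsilon)p}\rceil$. Then $|R(z_j)|\le\lambda_j\exp(-e^{\varepsilon p})$. Since $m|\mu|\to0$, the stable multipliers become at most $2b^p$ in modulus. All these points are therefore controlled.

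(b) Control forces $\mu<0$. Then $|1+\mu(\lambda-1)|>1$ for stable $\lambda$, so $n\ge1$. Consequently
$$|1+\mu z_1|\le e^{-(\chi_1-\varepsilon)p/T}.$$
This confines $z_1$ to an interval whose width $v$ satisfies $\gamma(2v)=(\chi_1-\varepsilon)p/T$. By (7), we need $v\ge(1-o(1))w_p$ in case (i) and $v\ge(2r(\nu)-o(1))\sqrt p$ in case (ii). This gives the lower bounds.

For the upper bounds, use the linear factor that vanishes at the midpoint of $E_1$. Its modulus on $E_1$ is at most $e^{-\gamma(2w_1)}$. Replacing the Chebyshev polynomial in Proposition III.3 by a power of this factor gives an SPFC scheme that satisfies (2) with $\gamma(2w_1)$ in place of $\gamma(w_1)$. Choose the widths as in Theorem V.2. ∎

### D. Relation to earlier results

Dmitrishin, Iacob, and Stokolos [6] describe predictive control by polynomials. They place roots at known multipliers and use Chebyshev polynomials when the multipliers lie in a single interval.

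The closest predecessor of Section III is the work of Kelner, Marsden, Sharan, Sidford, Valiant, and Yuan [7] on gradient methods for objectives with several scales. They use recursively interleaved step sizes and show that the costs of the scales multiply. Their lower bound, obtained from Green's functions, concerns a prescribed union of intervals with endpoint ratios at least two. The cascade idea and the product form of the cost are thus not new. Section III supplies the exact leading constant for widely separated scales. Its lower bound also covers narrow sets and sets with many components, which is essential when the scheme chooses which orbits to serve. We claim no novelty for Lemma III.1.

Dolgopyat's method [11] has been used to count periods of flows in exponentially shrinking intervals [15]. It also gives a local limit theorem for multipliers of hyperbolic rational maps in subexponentially shrinking windows [16], and limit theorems for partially hyperbolic surface maps [17]. Section IV treats the full vector of multipliers of a nonconformal map, whose potential $\Phi$ need only be Hölder across the weak leaves.

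## VI. Discussion

On the attractors studied here, ordinary stalling is asymptotically optimal for one unstable direction and small, subexponential fractions of orbits. With several unstable directions, cascading reduces its exponential control time to $\exp(O(\sqrt p))$ for any fixed fraction below one, and to $O(p^u)$ for a fraction of order $p^{-u/2}$. No other choice of constant scalar coefficients improves these asymptotics.

Like the stability analysis in [1], our results concern the linearization at the target. They give no estimate for basins of attraction or transients. Controllers that estimate the Jacobian online or use matrix gains fall outside Definition II.1.

Closeness to a linear map and the separation of its rates are used to describe the multipliers in Section IV. The same speed limits would follow for other attractors with real positive unstable multipliers, exponentially small stable ones, and distinct exponents, provided Proposition IV.4 holds. We have not proved such a local limit theorem for nonuniformly hyperbolic systems, including the generalized Hénon map of [1].
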